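# Gated and Preconditioned Stochastic Gradient Method for Look-Up Tables with Memory

Claude

*Autonomous unpublished manuscript*

*Abstract*—A nonlinear function with memory is often approximated by a sum of $p$ look-up tables with $n$ entries in total. Stochastic gradient steps for such a sum are cheap, but their convergence depends on the input through a condition number. We remove this dependence for every fixed $p$ and every input distribution. The inputs can be shared among $n^{o(1)}$ copies of the tables so that each copy has a sparse and almost ideal preconditioner. The resulting method uses $n^{o(1)}$ operations per sample. On all but any fixed fraction of the inputs, it reaches nearly the error of the best approximation after $n^{1+o(1)}$ samples. With a single copy, no such preconditioner exists in general, even for three tables. We also derive a nearly maximal storage lower bound for linear data structures over the reals.

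## I. INTRODUCTION

LOOK-UP tables (LUTs) are a standard way to represent nonlinear equalizers and predistorters. When a channel has memory, each of several consecutive samples addresses its own table, and the values read are added. Every sample touches only a few unknowns, which makes the stochastic gradient method attractive.

Jiang, Huang, Wilford and Yu [1] studied a preconditioned stochastic gradient method (PSGM) for this problem, and their discussion leaves a dilemma. The autocorrelation matrix is the ideal preconditioner, but its inverse is costly to apply. Its diagonal is cheap, but in their five-tap experiment it left a condition number of about 7200, even with 4-bit tables. The input distribution can be observed but not changed. One would therefore like to know whether cheap steps and ideal convergence are compatible for every distribution.

### A. Main contributions of this paper

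We first show that three taps can already force a dense preconditioner, even if a small fraction of the inputs is ignored (Theorem 1).

Our main result is that this obstruction disappears when the inputs are shared among a few copies of the tables (Theorem 2). It can be read as an expander decomposition for arbitrary real matrices with a bounded number of nonzeros per row. The resulting gated PSGM converges at a rate that involves no eigenvalue, no smallest probability and no norm of the solution. Its sample count is optimal up to a factor $n^{o(1)}$ at fixed accuracy (Theorem 3).

Finally, we show that $m$ nearly orthogonal vectors cannot all be formed from a bounded number of elements of a dictionary of size $m^{1-\delta}$, however large the coefficients (Theorem 4).

The results are asymptotic, have very large constants, and count exact arithmetic operations. The gates and preconditioners depend only on the input distribution. We prove that they exist and are cheap to use, but we give no efficient procedure for finding them.

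### B. Related work

A precomputed dense inverse costs order $n$ operations per sample. Averaging the iterates [2] removes the smallest eigenvalue from the error bound, but retains the norm of the solution. With two taps of unit gain, the autocorrelation matrix is a graph Laplacian after a change of signs, so expander decompositions and fast solvers apply [3], [4]. Slight generalizations of Laplacians are already as hard to solve as general linear systems [5]. Block Krylov representations [6] apply a general sparse inverse in about $n^{3/2}$ operations, or $\sqrt n$ per sample over a batch of $n$. We know of no earlier distribution-free method with cost $n^{o(1)}$ per sample and a nearly optimal sample count for $p\ge3$, even with unlimited preprocessing.

Several ingredients have precedents. Lemma 1 is a version, for several partitions at once, of the decomposition of Arora, Barak and Steurer [7], with a truncation argument as in [8]. Lemma 2 extends the idea of reducing leverage by reweighting [9]. Local deflation is used in domain decomposition [10], and our inclusion–exclusion is modeled on the Efron–Stein decomposition [11]. Rank bounds for design matrices [12] show how combinatorial spread limits the kernel of a sparse real matrix. Gating goes back to [13].

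### C. Organization of the paper

Section II formulates the problem, and Section III defines the method. Section IV constructs the gates and preconditioners. Section V treats convergence, and Section VI gives the storage bound. Proofs of the lemmas and theorems are collected in the Appendix.

## II. PROBLEM FORMULATION

### A. Best approximation by tables

Let $\omega$ be a window of input samples. It ranges over a finite set $\Omega$ with probabilities $\rho(\omega)>0$. None of our bounds depends on $|\Omega|$. There are $p\ge2$ disjoint tables, whose entries form a vector $u\in\mathbb R^n$. Tap $i$ reads the address $a_i(\omega)$ of table $i$ and applies a real gain $\alpha_i(\omega)$:

$$\phi(\omega)^Tu=\sum_{i=1}^p\alpha_i(\omega)\,u_{a_i(\omega)}.\tag{1}$$

The addresses and gains are supplied with each sample. This includes the models in equations (32) and (86) of [1], with piecewise constant tables. It also covers any basis with at most $p$ functions nonzero at each point, by giving each tap its own copy of the coefficients.

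The desired output $y$ is any random variable with $Ey^2<\infty$. The error of the best approximation is

$$\sigma^2=\min_uE(y-\phi^Tu)^2.\tag{2}$$

### B. Sparse preconditioners

A *gate* is a function $g:\Omega\to[0,1]$, and its autocorrelation matrix is $A_g=E(g\phi\phi^T)$. A matrix $W$ with $n$ columns is a *$\kappa$-preconditioner* of $A\succeq0$ if

$$b^TA^+b\le\|Wb\|^2\le\kappa\,b^TA^+b\quad\text{for all }b\in\operatorname{range}A.\tag{3}$$

Then $WA^{1/2}$ has the same rank as $A$, and the nonzero eigenvalues of $WAW^T$ lie in $[1,\kappa]$. Consequently, for every $u$ there is a $\theta$ with

$$A(W^T\theta-u)=0,\qquad\|\theta\|^2\le u^TAu.\tag{4}$$

Suppose that $W$ has at most $s$ nonzeros per column, and that we store $\theta$ in place of $u=W^T\theta$. An evaluation of (1) then costs $O(ps)$, and so does a PSGM step with gain matrix $W^TW$.

### C. Challenges

There are two obstacles. The first is that a sparse $W$ need not exist.

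**Theorem 1.**

*There are constants $\zeta_0,c>0$ and infinitely many $n$ with the following property. For every $\kappa\ge1$ there is a model (1) with $p=3$ such that, for every gate with $\rho(g=1)\ge1-\zeta_0$, every $\kappa$-preconditioner of $A_g$ has at least $cn^2$ nonzero entries.*

The second is that no method can learn rare inputs quickly. Take one table with a common address on which $y=0$. Let the other $n-1$ addresses be equally likely, have total probability $4\zeta<1$, and carry independent random signs. After $(n-1)/(16\zeta)$ samples, the unseen addresses have expected probability at least $3\zeta$. Even a method that may exclude inputs of probability $\zeta$ then has expected squared error at least $2\zeta=Ey^2/2$, although $\sigma=0$.

A distribution-free theorem must therefore exclude some fraction $\zeta$ of the inputs, and it needs order $n/\zeta$ samples.

## III. GATED AND PRECONDITIONED STOCHASTIC GRADIENT METHOD

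Take gates $g_1,\dots,g_T$ with $\sum_tg_t\le1$, and matrices $W_1,\dots,W_T$. Starting from $\theta_t^0=0$, the $k$-th sample $(\omega,y)$ produces the updates

$$\theta_t^k=\theta_t^{k-1}+\mu\,g_t(\omega)\,W_t\phi(\omega)\,\big(y-\phi(\omega)^TW_t^T\theta_t^{k-1}\big).\tag{5}$$

The output is

$$\hat y^k(\omega)=\sum_{t=1}^Tg_t(\omega)\,\phi(\omega)^TW_t^T\theta_t^k.\tag{6}$$

Each copy of the tables thus runs a PSGM on its own share of the inputs. The output need not have the form (1), but it will be compared with the best function of that form.

## IV. CONSTRUCTION OF GATES AND PRECONDITIONERS

### A. Parameters

Fix $p$ and $0<\delta<1$, and let $q=2^p$. Implied constants depend only on $p$ and $\delta$, and $n$ is sufficiently large in terms of them. The letters $I,J$ denote nonempty sets of taps.

Let $c_1=1/2$. For $j=2,\dots,p$, choose an integer $k_j$, and then $c_j$, so that

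$$\Big(1-\frac{c_{j-1}}{2q}\Big)^{k_j}\le\frac1{4q},\qquad c_j=\min\Big\{c_{j-1},\frac1{4k_j}\Big\}.\tag{7}$$

Put $\bar k=2\max_jk_j$, $\epsilon_0=1/(4\bar k(2q)^{\bar k})$ and $\Lambda=q+2q/\delta$. Descending from $r_p=\delta/10$, define

$$\ell_j=\lceil2\Lambda/r_j\rceil,\qquad r_{j-1}=\frac{r_j}{12\bar k\ell_j},\qquad R_j=n^{r_j},\qquad L_j=R_j^3.\tag{8}$$

In particular, $L_{j-1}^{4\bar k\ell_j}=R_j$.

### B. Cells

Call a subset of $\Omega$ *simple* if it is defined by one test $\lambda_{ii'}(a_i)=\lambda'_{ii'}(a_{i'})$ for each pair $(i,i')$, where $\lambda_{ii'},\lambda'_{ii'}$ are tables of labels. Membership takes $O(p^2)$ operations. Simple sets include $\Omega$ and every condition on a single address. They are closed under intersection, by pairing labels.

For an operator on $L^2(S,\rho)$ we use the kernel convention $(Kf)(\omega)=\sum_{\omega'}\rho(\omega')K(\omega,\omega')f(\omega')$. The sign $\le$ between kernels is entrywise.

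**Lemma 1.**

*There are a simple set $S$ with $\rho(S)\ge n^{-\delta/2}/2$, numbers $m_J\ge\rho(S)/n$, and partitions of $S$ into "$J$-cells", with the following properties.*

*1) Inputs of $S$ that share an address $a_i$ with $i\in J$ lie in the same $J$-cell. Each $\{i\}$-cell has only one address $a_i$. If $I\subseteq J$, each $I$-cell lies in a $J$-cell.*

*2) Each $J$-cell has probability at most $m_J$, and there are $O(\rho(S)/m_J)$ of them.*

*3) Let $U_J$ have kernel $1/m_J$ within $J$-cells and zero elsewhere. If neither of $I,I'$ contains the other, $J=I\cup I'$ and $j=|J|$, then*

$$(U_IU_{I'})^{\ell_j}U_I\le3R_jU_J.\tag{9}$$

### C. Deflation

Given weights $w:S\to[0,1]$, let $\mathcal H_J\subseteq L^2(S,\rho)$ consist of the functions $\sqrt w\,\phi^Tu$ with $u$ supported on the tables in $J$. Let $P_J$ be its orthogonal projector. Define recursively

$$Q_J=\sum_{I\subsetneq J}D_I^2,\qquad D_J=P_J\,\big(1-Q_J/c_{|J|}\big)_+ ,\tag{10}$$

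where $(\cdot)_+$ is the positive part of a symmetric operator. Thus $D_{\{i\}}=P_{\{i\}}$, which corresponds to diagonal preconditioning. Each later $D_J$ supplies the directions that smaller sets of taps represent poorly.

The range of $Q_J$ lies in $\mathcal H_J$, so the two factors of $D_J$ commute. Hence $D_J$ is a positive semidefinite contraction with range in $\mathcal H_J$, and it is block diagonal over the $J$-cells. Since $x+(1-x/c)_+^2\ge c/2$ for $x\ge0$ and $0<c\le1/2$,

$$\sum_{I\subseteq J}D_I^2\succeq\frac{c_{|J|}}2P_J.\tag{11}$$

It remains to show that each block of $D_J$ has small rank. This can fail if the added directions concentrate on a few inputs, so we choose weights that prevent such concentration.

**Lemma 2.**

*There are weights with $\rho(w=1)\ge\rho(S)/2$, and a number $\tau=O(\log n)$, such that for every $J$, every $J$-cell $C$ and every $\omega\in C$,*

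$$m_JD_J(\omega,\omega)\le\tau\,\big(1+\operatorname{rank}D_J|_C\big).\tag{12}$$

We fix these weights from now on.

### D. Rank analysis

An operator $K$ is *$(I,L)$-flat* if $\|K\|\le1$ and its kernel satisfies $|K|\le LU_I$.

**Lemma 3.**

*Let $j=|J|\ge2$, and suppose $D_I$ is $(I,L_{|I|})$-flat for all $I\subsetneq J$. Consider a product of at most $\bar k$ of these operators whose index sets have union $J$. On each $J$-cell, it is within $\bar k\epsilon_0$ in norm of an operator of rank $O(R_j^2)$.*

The next lemma counts small eigenvalues no matter how close to zero they are. This is where the condition number drops out.

**Lemma 4.**

*Every $D_J$ is $(J,L_{|J|})$-flat and has rank at most $L_{|J|}$ on each $J$-cell.*

### E. Decomposition

The preceding lemmas give one gate.

**Lemma 5.**

*There are a gate $g$ with $\rho(g=1)\ge n^{-\delta}$, and an $n^\delta$-preconditioner $W$ of $A_g$ with at most $n^\delta$ nonzeros per column, such that $g\|W\phi\|^2\le n^{1+\delta}$ on $\Omega$. The gate can be evaluated in $O(n^\delta)$ operations from $O(n^{1+\delta})$ stored numbers.*

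Repeating this on the remaining inputs gives the main result.

**Theorem 2.**

*Let $p\ge2$, $0<\delta<1$, $n\ge n_0(p,\delta)$ and $0<\zeta\le1/2$. For every model (1), there are $T\le\lceil n^\delta\ln(1/\zeta)\rceil$ gates $g_t$ and matrices $W_t$ such that:*

*1) $\sum_tg_t\le1$, with equality on a set $\Omega_0$ of probability at least $1-\zeta$;*

*2) $W_t$ is an $n^\delta$-preconditioner of $A_{g_t}$ with at most $n^\delta$ nonzeros per column;*

*3) $g_t\|W_t\phi\|^2\le n^{1+\delta}/\zeta$ on $\Omega$;*

*4) the computations (5) and (6), including the gates, take $O(Tn^\delta)$ operations per sample and $O(Tn^{1+\delta})$ storage.*

## V. CONVERGENCE ANALYSIS

We assume that the samples used in (5) are independent and identically distributed. The taps within a sample may depend on one another arbitrarily.

**Theorem 3.**

*Use the gates and matrices of Theorem 2. Let $0<\varepsilon\le1$ and $\mu=\varepsilon\zeta n^{-1-2\delta}$. Then, for a fresh sample $(\omega,y)$ and every $k\ge0$,*

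$$E\big[(y-\hat y^k(\omega))^2\,1_{\Omega_0}(\omega)\big]\le(1+\varepsilon)\sigma^2+n^\delta e^{-\mu k}\,Ey^2.\tag{13}$$

The initial error decays geometrically, with time constant $n^{1+2\delta}/(\varepsilon\zeta)$. Since $\delta$ is arbitrary, for fixed $\varepsilon$ this matches the lower bound $n/\zeta$ of Section II-C up to a factor $n^{o(1)}$. The same gates and preconditioners serve every unknown function.

The bound also holds for the independent sample sets of [1], with (5) averaged over a set and $k$ counting sets. Such averaging preserves the mean of an update and cannot increase its second moment.

## VI. APPLICATION TO LINEAR DATA STRUCTURES

By (4), the functions (1) can be represented without large cancellations under each gate. This has a consequence for which the cost of finding the gates is irrelevant.

**Theorem 4.**

*Fix $p$ and $\gamma,\delta\in(0,1)$, and let $m$ be sufficiently large. Let $v_1,\dots,v_m$ be real unit vectors with $|v_i^Tv_j|\le m^{-\gamma}$ for $i\ne j$. If each is a linear combination of at most $p$ elements of a dictionary, then the dictionary has more than $m^{1-\delta}$ elements.*

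For example, fix a degree $d\ge1$ and let $s$ be a large prime. Consider the $m=s^{d+1}$ queries that sum a real $s\times s$ array over the graph of a polynomial of degree at most $d$ modulo $s$. The normalized query vectors have inner products at most $d/s$. A linear data structure that answers each query from a bounded number of stored values must therefore store $m^{1-o(1)}$ values, which is nearly the cost of storing every answer.

The standard cell-sampling bound, discussed in [14], gives an exponent of $m$ that decays like $1/p$. Much larger query bounds are known for linear storage in the group model [15]. We know of no earlier bound at nearly maximal storage for every constant $p$ and unrestricted real coefficients.

## VII. CONCLUSION

For any fixed number of taps, cheap stochastic gradient steps are compatible with nearly optimal convergence for every input distribution. With preconditioners of the form (3), sharing the inputs among copies of the tables suffices, and a single copy can fail from three taps on. Finding the gates efficiently, and reducing the factors $n^{o(1)}$ to powers of $\log n$, remain open.

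## APPENDIX

**Proof of Theorem 1.**
We use the existence of bipartite expanders [16]. There are constants $d\ge2$ and $\alpha_0>0$ such that, for infinitely many $N$, there is a zero-one matrix $H$ of size $N/2\times N$ with $d$ ones per column and $2d$ per row, in which any $s\le\alpha_0N$ columns meet at least $3ds/4$ rows. At least $ds/2\ge s$ rows then meet these columns exactly once. Thus, if $x$ has weight (number of nonzeros) $s\le\alpha_0N$, then $Hx$ has weight at least $s$.

Put $x\in\mathbb R^N$ in table 1. For each row of $H$, with support $a_1,\dots,a_{2d}$, introduce unknowns $z_1,\dots,z_{2d-1}$, placed alternately in tables 2 and 3. With $z_0=z_{2d}=0$, include as inputs the $2d$ forms $z_{l-1}+x_{a_l}-z_l$. Their sum is the corresponding entry of $Hx$. Also include the $N$ forms $\eta x_a$, where $\eta>0$ is small.

Give these $(d+1)N$ inputs equal probability, and note that $n\le(d+1)N$. We drop the common probability factor by rescaling $W$.

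At most $b=\zeta_0(d+1)N$ inputs have $g\ne1$. Let $X$ be the set of $a$ whose form $\eta x_a$ has $g=1$. Let $H'$ consist of the rows of $H$ that are supported in $X$ and have $g=1$ on all their forms. At most $db$ rows are lost.

Let $\Sigma$ be the quadratic form on $\mathbb R^X$ obtained by minimizing $u^TA_gu$ over all other unknowns. Let $W'$ consist of the columns of $W$ in $X$. Then

$$\Sigma\succeq H'^TH'/(2d)+\eta^2\,\mathrm{Id},\qquad\Sigma^{-1}\preceq W'^TW'\preceq\kappa\Sigma^{-1}.$$

Each row $\psi$ of $\eta W'$ therefore satisfies $\|\psi\|^2\le\kappa$ and $\|H'\psi\|^2\le2d\kappa\eta^2$. If $x\in\ker H$ is supported in $X$, then $x^T\Sigma x\le\eta^2\|x\|^2$, so $\|\eta W'x\|\ge\|x\|$. Such $x$ form a space of dimension at least $N/2-b$.

Suppose that for every $\eta$ some admissible gate has a $\kappa$-preconditioner with at most $\alpha_0N^2/4$ nonzeros. Discard zero rows. Along a sequence $\eta\to0$, we may assume that $X$ and $H'$ are fixed and that $\eta W'\to W_0$. The limit has at most $\alpha_0N^2/4$ nonzeros and rank at least $N/2-b$. Its rows lie in $\ker H'$.

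Choose $\zeta_0$ so that $2db\le\alpha_0N$ and $(d+1)b\le N/4$. A vector of $\ker H'$ with weight at most $\alpha_0N$ has weight at most $db$, by expansion. These vectors therefore form a subspace, and its dimension is at most $db$. So at least $N/4$ rows of $W_0$ have weight greater than $\alpha_0N$, a contradiction. ∎

**Proof of Lemma 1.**
For a nonempty set $S'$, join two of its inputs if they share an address $a_i$ with $i\in J$. Let $m_J(S')$ be the largest probability of a connected component. There are at most $n$ components, so $m_J(S')\ge\rho(S')/n$.

Choose a nonempty simple set $S_0$ that maximizes $\rho(S_0)^\Lambda/\prod_Jm_J(S_0)$. Write $m_J=m_J(S_0)$, and call its components cells. Comparison with $\Omega$ gives $1\le\rho(S_0)^{\Lambda-q}n^q$, so $\rho(S_0)\ge n^{-\delta/2}$. For simple $S'\subseteq S_0$, maximality also gives

$$m_J(S')\le m_J/R\ \text{ for some }J\quad\Longrightarrow\quad\rho(S')\le R^{-1/\Lambda}\rho(S_0).\tag{14}$$

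*Pruning.* First, for each $J$, mark all $J$-cells of probability at most $(4q)^{-\Lambda}m_J$. Their union is simple. By (14), the probability marked over all $J$ is at most $\rho(S_0)/4$. At most $(4q)^\Lambda\rho(S_0)/m_J$ of the $J$-cells remain unmarked.

Next, consider separately each ordered pair $I,I'$ as in part 3, and let $\beta=4q^2R_j^{-1/\Lambda}$. Give each $I$-cell volume $m_I$ and each $I'$-cell volume $m_{I'}$. The *interior* of a collection of such cells is the set of inputs whose $I$-cell and $I'$-cell both belong to it. A nonempty collection of volume $v\le m_J/R_j$ is a *trap* if its interior has probability at least $\beta v$.

Take a maximal family of traps with no cell in common, and mark all their cells. The union $S'$ of their interiors is simple, since it is defined by comparing two trap labels. Two inputs of $S'$ sharing an address of a tap in $J$ belong to the same trap, so $m_J(S')\le m_J/R_j$. By (14), the marked probability is at most $\rho(S')/\beta\le\rho(S_0)/(4q^2)$.

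Let $S$ consist of the inputs of $S_0$ in no marked cell, and restrict all cells to $S$. Then $S$ is simple, $\rho(S)\ge\rho(S_0)/2$, and parts 1 and 2 hold. By maximality of the families, every collection of volume $v\le m_J/R_j$ now has interior of probability at most $\beta v$.

*Mixing.* For a function on $I$-cells write $\|h\|^2=m_I\sum_Ch(C)^2$, and likewise for $I'$. Let $h,h'\ge0$ be unit functions on $I$-cells and $I'$-cells whose supports have total volume at most $m_J/R_j$. Integrating the last bound over the level sets of $h^2$ and $h'^2$ gives $\int_S\min(h,h')^2d\rho\le2\beta$. Also,

$$2hh'\le\sqrt\beta\,(h^2+h'^2)+\min(h,h')^2/\sqrt\beta.$$

By homogeneity, nonnegative functions with such supports satisfy

$$\int_Shh'\,d\rho\le2\sqrt\beta\,\|h\|\|h'\|.\tag{15}$$

Start with $f_0=U_I(\cdot,\omega)$, and obtain $f_1,f_2,\dots$ by applying $U_{I'}$ and $U_I$ alternately. Each $f_l$ has sum at most one with respect to volume. Put $s=2R_j/m_J$ and $h_l=(f_l-s)_+$. The support of $h_l$ has volume at most $m_J/(2R_j)$.

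The operator $U$ used at each step satisfies $U1\le1$, so $h_{l+1}\le Uh_l$. Hence $\|h_{l+1}\|^2\le\int_Sh_lh_{l+1}\,d\rho$, and (15) gives $\|h_{l+1}\|\le2\sqrt\beta\|h_l\|$. Since $\|h_0\|\le m_I^{-1/2}$,

$$f_{2\ell_j}\le s+(4\beta)^{\ell_j}/m_I.$$

For large $n$ we have $4\beta\le n^{-r_j/(2\Lambda)}$, so $(4\beta)^{\ell_j}\le1/n$. Also $m_I\ge m_J/n$. Thus $f_{2\ell_j}\le3R_j/m_J$. This function vanishes outside the $J$-cell of $\omega$, which proves (9). ∎

**Proof of Lemma 2.**
For strictly positive weights define

$$s_w(\omega)=\sum_J\frac{m_JD_J(\omega,\omega)}{1+\sum_{\omega'}\min\{1,w(\omega')/w(\omega)\}\,\rho(\omega')D_J(\omega',\omega')},$$

where $\omega'$ ranges over the $J$-cell of $\omega$. The dimensions of the spaces $\mathcal H_J$ are constant on positive weights, so $s_w$ is continuous in $w$.

Order one cell by decreasing weight, and put $d_l=\rho(\omega_l)D_J(\omega_l,\omega_l)$. Since $\operatorname{tr}D_J\le n$,

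$$\sum_l\frac{d_l}{1+d_1+\dots+d_l}\le\ln(1+n).$$

By part 2 of Lemma 1, there is a $\tau=O(\log n)$, independent of $w$, with $\int_Ss_w\,d\rho\le\tau\rho(S)/2$.

For $0<\eta<1$, consider the map that sends $w$ to $w+\tau-s_w$ and clips each coordinate to $[\eta,1]$. By Brouwer's theorem it has a fixed point $w^\eta\in[\eta,1]^S$. At this point, $s_{w^\eta}\le\tau$ wherever $w^\eta>\eta$, and $s_{w^\eta}\ge\tau$ wherever $w^\eta<1$. Markov's inequality gives $\rho(w^\eta=1)\ge\rho(S)/2$.

Take a sequence $\eta\to0$ along which the set $\{w^\eta=1\}$ is fixed, $w^\eta\to w$, and all projectors $P_J(w^\eta)$ converge. Then $\rho(w=1)\ge\rho(S)/2$.

The limit of $\mathcal H_J(w^\eta)$ contains $\mathcal H_J(w)$. Moreover, if $f^\eta\in\mathcal H_J(w^\eta)$ tends to $f$, then $\sqrt{w/w^\eta}\,f^\eta\in\mathcal H_J(w)$ tends to $1_{\{w>0\}}f$. So the limit space is the orthogonal sum of $\mathcal H_J(w)$ and a space supported on $\{w=0\}$. The recursion (10) is continuous in the projectors and respects this splitting. Therefore $D_J(w^\eta)$ converges to $D_J(w)$ on $\{w>0\}$.

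If $w(\omega)>0$, pass to the limit in $s_{w^\eta}(\omega)\le\tau$. Inputs with $w(\omega')=0$ disappear from the denominators. The limiting denominator for $J$ is thus at most $1+\operatorname{tr}D_J|_C\le1+\operatorname{rank}D_J|_C$, which gives (12). If $w(\omega)=0$, the left side of (12) is zero. ∎

**Proof of Lemma 3.**
Let $K$ be $(I,L)$-flat and $K'$ be $(I',L')$-flat. If one index set contains the other, then $U_IU_{I'}\le U_{I\cup I'}$, so $KK'$ is $(I\cup I',LL')$-flat.

Otherwise, let $i=|I\cup I'|$, and suppose that $L,L'\le L_{i-1}^{\bar k}$. For $Y=KK'$, equations (8) and (9) give

$$|(YY^*)^{\ell_i}|\le L_{i-1}^{4\bar k\ell_i}(U_IU_{I'})^{\ell_i}U_I\le3R_i^2\,U_{I\cup I'}.$$

The same final bound holds for $Y^*Y$.

Let $\Pi,\Pi'$ project onto the left and right singular vectors of $Y$ with singular value at least $\epsilon_0$. We have $\Pi\preceq\epsilon_0^{-2\ell_i}(YY^*)^{\ell_i}$, and similarly for $\Pi'$. Their kernels are therefore at most $L''/m_{I\cup I'}$ on the diagonal, where

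$$L''=3\epsilon_0^{-2\ell_i}R_i^2\le L_i.$$

The operator $\Pi Y\Pi'$ is block diagonal and is within $\epsilon_0$ of $Y$. By Cauchy–Schwarz it is $(I\cup I',L'')$-flat. Taking the trace of $\Pi$ shows that its rank on each cell is at most $L''$.

Now multiply the given product from left to right. By induction and the two cases above, if the first $l$ index sets have union $I\ne J$, the product of those factors is within $l\epsilon_0$ of an $(I,L_{|I|}^l)$-flat operator. When the union first becomes $J$, the second case applies and gives rank $O(R_j^2)$ on each cell. The remaining factors are block diagonal contractions, so they increase neither the rank nor the error. ∎

**Proof of Lemma 4.**
We use induction on $j=|J|$. It suffices to prove that the rank on each cell is $O(R_j^2)$. Indeed, (12) then bounds the diagonal of the kernel by $L_j/m_J$ for large $n$, and positive semidefiniteness bounds the other entries. For $j=1$ the rank is at most one.

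Let $j\ge2$, and restrict all operators to one $J$-cell $C$. Take one copy of $L^2(C)$ for each $I\subsetneq J$. On their direct sum define

$$Fx=\sum_{I\subsetneq J}D_Ix_I,\qquad Z=\mathrm{Id}-F^*F/q.$$

Then $0\preceq Z\preceq\mathrm{Id}$ and $FF^*=Q_J$. The range of $F$ is all of $\mathcal H_J$ on this cell, because $D_{\{i\}}=P_{\{i\}}$. So the rank of $D_J$ equals $\dim\mathcal X$, where $\mathcal X$ is spanned by the eigenvectors of $F^*F$ with eigenvalues in $(0,c_j)$. Note that $\mathcal X\perp\ker F$.

Let $e_I$ project onto component $I$. For $K\subseteq J$, possibly empty, put $E_K=\sum_{I\subseteq K,\,I\ne J}e_I$. With $k=k_j$, inclusion–exclusion gives

$$Y:=\sum_{K\subseteq J}(-1)^{|J\setminus K|}(E_KZE_K)^k=\sum_{I_0\cup\dots\cup I_k=J}e_{I_0}Ze_{I_1}\cdots Ze_{I_k}.\tag{16}$$

Let $x\in\mathcal X$ be a unit vector. The term $K=J$ contributes at least $(1-c_j/q)^k\ge3/4$ to $\langle x,Yx\rangle$.

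For nonempty $K\ne J$, equation (11) shows that the nonzero eigenvalues of $FE_KF^*=\sum_{I\subseteq K}D_I^2$ are at least $c_{j-1}/2$. By (7), $(E_KZE_K)^k$ is within $1/(4q)$ of the projector onto $\ker F\cap\operatorname{range}E_K$. This projector annihilates $x$. The term $K=\emptyset$ is zero. Therefore

$$\langle x,Yx\rangle\ge1/2\quad\text{for all unit }x\in\mathcal X.\tag{17}$$

Now consider the right side of (16). The $(I,I')$ block of $Z$ is $1_{\{I=I'\}}\mathrm{Id}-D_ID_{I'}/q$. Each sequence $I_0,\dots,I_k$ is nonconstant, since it consists of proper subsets with union $J$. Every set in the sequence is therefore adjacent to a different set somewhere, and its operator $D_I$ occurs in every term of the expansion.

Thus $Y$ is a sum of at most $(2q)^{\bar k}$ products of the kind in Lemma 3, each placed in one block with a coefficient of modulus at most one. By the choice of $\epsilon_0$, it is within $1/4$ of an operator of rank $O(R_j^2)$. By (17), that operator is injective on $\mathcal X$. Hence $\dim\mathcal X=O(R_j^2)$. ∎

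**Proof of Lemma 5.**
Extend $w$ by zero outside $S$, and let $L=L_p$. By Lemma 4, each block of $D_J^2$ is a sum of at most $L$ operators $ff^*$ with $f=\sqrt w\,\psi^T\phi$. Here $\psi$ can be supported on the addresses that the cell uses in the tables of $J$.

Let $V_J$ have these vectors $\psi^T$ as rows, and stack the $V_J$ to form $V$. Different $J$-cells use disjoint addresses in the tables of $J$, so $V$ has at most $qL$ nonzeros per column. Applying (11) for the full set of taps to $\sqrt w\,\phi^Tu$ gives

$$\|VA_wu\|^2\ge(c_p/2)\,u^TA_wu.\tag{18}$$

Also, $w\|V_J\phi\|^2=D_J^2(\omega,\omega)\le D_J(\omega,\omega)\le L/m_J$.

The weights $w$ may be costly to store, so we replace them by an explicit gate. Set

$$g(\omega)=\min\Big\{1,\ \min_J\frac{L}{m_J\|V_J\phi(\omega)\|^2}\Big\}$$

if $\omega\in S$ and $\phi(\omega)\in\operatorname{range}A_w$, reading division by zero as $+\infty$. Otherwise set $g(\omega)=0$. Since $\Omega$ is finite, the range condition is equivalent on $\Omega$ to $z^T\phi(\omega)=0$ for one generic $z\in\ker A_w$. This gives the stated cost of evaluation.

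We have $g\ge w$, so $\rho(g=1)\ge n^{-\delta/2}/4\ge n^{-\delta}$. Moreover $A_g\succeq A_w$, and the two matrices have the same range. By (18), $W=\sqrt{2/c_p}\,V$ satisfies the lower bound in (3) for $A_g$.

The matrix $V_JA_gV_J^T$ is block diagonal over the $J$-cells. Each block has trace at most $m_J\cdot L/m_J=L$. Summing $A_g^{1/2}V_J^TV_JA_g^{1/2}$ over $J$ gives the upper bound in (3) with $\kappa=2qL/c_p$. Finally,

$$g\|W\phi\|^2\le\frac2{c_p}\sum_J\frac L{m_J}=O(Ln^{1+\delta/2}).$$

Since $L=n^{3\delta/10}$, all the claims hold for large $n$. ∎

**Proof of Theorem 2.**
Let $h_t=1-\sum_{s<t}g_s$ and $\pi_t=\rho(h_t>0)$. While $\pi_t>\zeta$, apply Lemma 5 to the distribution conditioned on $h_t>0$, with $\phi$ replaced by $\sqrt{h_t}\,\phi$. This is again a model (1). From the resulting $g$ and $W$, define $g_t=h_tg$, extended by zero, and $W_t=W/\sqrt{\pi_t}$.

The matrix $A_{g_t}$ is $\pi_t$ times the matrix in Lemma 5, so parts 2 and 3 follow. We have $h_{t+1}\ge0$, and $h_{t+1}=0$ wherever $g=1$. Hence $\pi_{t+1}\le(1-n^{-\delta})\pi_t$, which gives part 1 and the bound on $T$. Evaluating the gates in order gives part 4. ∎

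**Proof of Theorem 3.**
Fix $t$. Put $x=\sqrt{g_t}\,W_t\phi$, $z=\sqrt{g_t}\,y$ and $C=E(xx^T)$. Then $\|x\|^2\le B:=n^{1+\delta}/\zeta$, and the nonzero eigenvalues of $C$ lie in $[1,n^\delta]$.

Let $\theta^*\in\operatorname{range}C$ minimize $E(z-x^T\theta)^2$, and call the minimum $\sigma_t^2$. By (4) and $\sum_tg_t\le1$, we have $\sum_t\sigma_t^2\le\sigma^2$. Also $\|\theta^*\|^2\le\theta^{*T}C\theta^*\le E(g_ty^2)$.

The error $e^k=\theta_t^k-\theta^*$ stays in the range of $C$. Since $\mu B=\varepsilon n^{-\delta}\le1$, conditioning on $e^{k-1}=e$ gives

$$E\|e^k\|^2\le\|e\|^2-2\mu e^TCe+\mu^2B(e^TCe+\sigma_t^2)\le(1-\mu)\|e\|^2+\mu^2B\sigma_t^2.$$

Therefore $E\|e^k\|^2\le\exp(-\mu k)E(g_ty^2)+\mu B\sigma_t^2$. For a fresh sample it follows that

$$E\big[g_t(y-\phi^TW_t^T\theta_t^k)^2\big]\le\sigma_t^2+n^\delta E\|e^k\|^2\le(1+\varepsilon)\sigma_t^2+n^\delta\exp(-\mu k)E(g_ty^2).$$

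On $\Omega_0$, convexity bounds $(y-\hat y^k)^2$ by $\sum_tg_t(y-\phi^TW_t^T\theta_t^k)^2$. Summing over $t$ proves (13). ∎

**Proof of Theorem 4.**
Suppose that a dictionary of size at most $m^{1-\delta}$ exists. Pad it, and give each of $p$ taps its own copy, so that $n=p\lceil m^{1-\delta}\rceil$. Let $\omega$ be uniform on $\{1,\dots,m\}$. Each coordinate of $v_\omega$ is then a function of the form (1).

Apply Lemma 5 with exponent $\delta'=\min(\delta,\gamma)/4$, and index the nonzero rows of $W$ by $l$. Applying (4) to each coordinate gives vectors $b_l$ such that

$$v_\omega=\sum_l(W\phi(\omega))_l\,b_l\quad\text{where }g(\omega)>0,\qquad\sum_l\|b_l\|^2\le Eg.$$

Let $Z_l=\{\omega:(W\phi(\omega))_l\ne0\}$. There are at most $n^{1+\delta'}$ indices $l$, and $\sum_l\rho(Z_l)\le pn^{\delta'}$. The Gram matrix of the vectors indexed by $Z_l$ has norm at most $1+|Z_l|m^{-\gamma}$. Hence

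$$E\big[1_{Z_l}(v_\omega^Tb_l)^2\big]\le\|b_l\|^2\big(m^{-1}+m^{-\gamma}\rho(Z_l)\big).$$

Also $E[g(W\phi)_l^2]\le n^{\delta'}$. Two applications of Cauchy–Schwarz now give

$$Eg=\sum_lE\big[g\,(W\phi)_l\,v_\omega^Tb_l\big]\le n^{\delta'/2}(Eg)^{1/2}\big(n^{1+\delta'}/m+pn^{\delta'}m^{-\gamma}\big)^{1/2}.$$

Since $Eg\ge n^{-\delta'}$, we obtain $1\le n^{1+3\delta'}/m+pn^{3\delta'}m^{-\gamma}$. The right side tends to zero as $m\to\infty$, a contradiction. ∎
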